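# The Reach of Proofs: Complete Mu-Calculus Proof Rules for Two Classes of Parametric Timed Automata (with Appendix)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a proof system for model checking the full relativized timed mu-calculus $L^{rel}_{\nu,\mu}$ over dense-time automata whose timing bounds may contain unbounded integer parameters. Proofs are finite and mechanically checkable, and the rules are always sound. We prove them complete for two classes: (A) at most one clock is compared with parameters; (B) there is one parameter, and any number of clocks are compared with it, provided that their resets obey a nesting condition. In both classes a single computable proof covers all parameter values for which a property holds. This extends the theorem of Fontana and Cleaveland, which concerns alternation-free formulas and fixed constants. Deciding whether a property holds for some parameter values is EXPSPACE-complete in class A when each bound is a constant or a single parameter, and TOWER-complete in class B. If class B is enlarged by dropping the nesting condition or by allowing a second parameter, no checkable proof system is both sound and complete.

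## 1 Introduction

Timed automata describe real-time systems by means of clocks that are reset and compared with constants [1]. Often a constant, such as a period or a timeout, is unknown at design time. Parametric timed automata [2] leave it symbolic, so that one model stands for infinitely many timed automata.

Properties of these systems can be written in timed modal mu-calculi. The logic $L^{rel}_{\nu,\mu}$ combines least and greatest fixpoints with the relativized time modalities of Bouyer et al. [3]. Building on the proof-search framework of Zhang and Cleaveland [4], Fontana and Cleaveland [5, Theorem 1] gave a soundness and completeness theorem for its alternation-free fragment over automata with fixed constants.

Cleaveland and Keiren [6] later obtained sound and complete tableaux for the timed mu-calculus with alternation, over arbitrary timed transition systems. Following Bradfield and Stirling [7], their sequents contain arbitrary sets of states, and success depends on a semantic well-foundedness condition. With fixed constants, clock regions make such data finite. With parameters, it is not clear that a valid property has any proof that can be written down and checked.

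Decidability results for integer parameters mostly concern reachability. Call a clock *parametric* if it is compared with a parameter. With one parametric clock, reachability is NEXPTIME-complete [8, 9]; the survey [10] lists several branching-time problems for this class as open. With two parametric clocks in discrete time, reachability is EXPSPACE-complete for one parameter [8, 11] and undecidable for two [12]. With three parametric clocks it is undecidable for one parameter [9]. Parametric versions of TCTL are treated in [13, 14], under restrictions different from ours.

The main contribution of this paper, Theorem 1 in Section 3, removes the alternation-free restriction of [5] and admits unbounded integer parameters, while keeping proofs finite and checkable. Completeness holds for one parametric clock with any number of parameters, which includes every ordinary timed automaton. It also holds for one parameter with any number of parametric clocks whose resets are *nested*. Non-parametric clocks are unrestricted in both cases. To our knowledge, even decidability of mu-calculus model checking was not known for these classes. Section 5 gives complexity results and shows that neither hypothesis of the second class can be dropped.

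The method is to wind time around a circle whose length is the parameter. Each parametric clock becomes a pebble marking its last reset. Alternating automata with nested pebbles are known to recognize only regular languages [15, 16]. A proof needs more than this, namely a definable winning strategy for a parity condition, and Section 4 supplies one.

## 2 Background

### 2.1 Parametric Timed Automata

**Definition 1 (Clock constraint).** A *bound* $\beta$ is a term $c+k_1p_1+\dots+k_mp_m$, where the $p_i$ are parameters and $c,k_i\in\mathbb N$ are written in binary. It is *simple* if it is a constant or a single parameter. A *clock constraint* is a conjunction of atoms $x\bowtie\beta$, where $x$ is a clock and ${\bowtie}\in\{<,\le,>,\ge\}$. Equality is an abbreviation.

**Definition 2 (Parametric timed automaton).** A *parametric timed automaton* has finite sets of locations, actions, clocks and edges, and an initial location $l_0$. Each location $l$ carries a set of atomic propositions and a clock constraint $I(l)$, its invariant. An edge $(l,a,cc,\lambda,l')$ has an action $a$, a guard $cc$ and a set $\lambda$ of clocks to reset.

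Fix a valuation $\pi$ of the parameters in $\mathbb N$. A state is a pair $(l,\nu)$, where $\nu$ gives each clock a non-negative real value. A delay $\delta\ge0$ is *allowed* if both $\nu$ and $\nu+\delta$ satisfy $I(l)$. An edge from $l$ is *enabled* if $\nu$ satisfies $cc$ and $\nu[\lambda:=0]$ satisfies $I(l')$; it then leads to $(l',\nu[\lambda:=0])$. The initial state is $(l_0,\mathbf 0)$.

### 2.2 Timed Logic $L^{rel}_{\nu,\mu}$ and Modal Equation Systems (MES)

**Definition 3 (Formulas and MES).** A *literal* is true, false, an atomic proposition or its negation, or an atom $x\bowtie\beta$. Formulas are given by
$$\psi::=\text{literal}\mid X_i\mid\psi\wedge\psi\mid\psi\vee\psi\mid\langle a\rangle\psi\mid[a]\psi\mid z.\psi\mid\exists_{\psi}(\psi)\mid\forall_{\psi}(\psi).$$
An *MES* is a list of equations $X_1\overset{\mu/\nu}{=}\varphi_1,\dots,X_n\overset{\mu/\nu}{=}\varphi_n$ that uses no other variables. An *instance* is an automaton together with an MES.

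The operator $z.$ resets a *freeze clock* $z$ belonging to the formula. Valuations include these clocks. The action modalities quantify over enabled $a$-edges.

As in [5], $\exists_{\psi_1}(\psi_2)$ holds if, for some allowed delay $\delta$, $\psi_2$ holds after $\delta$ and $\psi_1$ holds after every $\delta'\in[0,\delta)$. The operator $\forall_{\psi_1}(\psi_2)$ is its dual, and $\exists(\psi)$ abbreviates $\exists_{\rm true}(\psi)$.

The equations are solved as nested fixpoints with $X_1$ outermost. Alternation is unrestricted. Dualizing every operator, literal and fixpoint gives the *dual* MES, which defines the complement.

### 2.3 Definability

We use two classical facts. First, the first-order theory of $(\mathbb R,\mathbb Z,+,<,0,1)$, which we call *arithmetic*, is decidable [17].

Second, formulas of monadic second-order logic (MSO) over the orders $[N]=\{0,\dots,N-1\}$ translate effectively into finite automata [18]. *Definable* will mean defined by effectively constructed MSO formulas that do not depend on $N$. Extra free variables are allowed. MSO can express transitive closures of binary relations, fixpoints of monotone set operators, and the lexicographically least tuple of sets with a definable property.

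A definable relation on elements is effectively Presburger-definable in $N$ and those elements. Indeed, the effect of an unmarked gap on a finite automaton is ultimately periodic in the length of the gap.

## 3 Checking Parametric $L^{rel}_{\nu,\mu}$ Properties: A Proof-Based Approach

A *sequent* has the form $(l,\Gamma)\vdash\psi$. Here $\psi$ is a variable or subformula of the MES, and $\Gamma$ is an arithmetic formula over the clocks, the parameters and a tuple $r$ of *rank variables*. A *goal* is a sequent without rank variables. It is *valid* if $(l,\nu)$ satisfies $\psi$ under $\pi$ whenever $(\nu,\pi)$ satisfies $\Gamma$.

### 3.1 Proof Rules for the Basic Operators

Figure 1 recasts the rules of [4, 5] with arithmetic side conditions. The formulas in the premises play the role of their placeholders. We use three abbreviations:

- $\Gamma^{+\delta}$ is $\Gamma$ with $x+\delta$ substituted for every clock $x$.
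- $ok_l(\delta)$ is $\delta\ge0\wedge I(l)\wedge I(l)^{+\delta}$.
- For an edge $e=(l,a,cc_e,\lambda_e,l_e)$, $en_e$ is $cc_e\wedge I(l_e)[\lambda_e:=0]$.

| $\psi$ | Premises | Side condition: $\Gamma$ implies |
|---|---|---|
| literal | none | the truth of $\psi$ at $l$ |
| $\psi_1\wedge\psi_2$ | $(l,\Gamma_i)\vdash\psi_i$ | $\Gamma_1\wedge\Gamma_2$ |
| $\psi_1\vee\psi_2$ | $(l,\Gamma_i)\vdash\psi_i$ | $\Gamma_1\vee\Gamma_2$ |
| $z.\psi_1$ | $(l,\Gamma_1)\vdash\psi_1$ | $\Gamma_1[z:=0]$ |
| $\langle a\rangle\psi_1$ | $(l_e,\Gamma_e)\vdash\psi_1$ | $\bigvee_e(en_e\wedge\Gamma_e[\lambda_e:=0])$ |
| $[a]\psi_1$ | $(l_e,\Gamma_e)\vdash\psi_1$ | $\bigwedge_e(en_e\to\Gamma_e[\lambda_e:=0])$ |
| $\exists_{\psi_1}(\psi_2)$ | $(l,\Gamma_i)\vdash\psi_i$ | $\exists\delta\,(ok_l(\delta)\wedge\Gamma_2^{+\delta}\wedge\forall\delta'{\in}[0,\delta)\,\Gamma_1^{+\delta'})$ |
| $\forall_{\psi_1}(\psi_2)$ | $(l,\Gamma_i)\vdash\psi_i$ | $\forall\delta\,(ok_l(\delta)\to\Gamma_2^{+\delta}\vee\exists\delta'{\in}[0,\delta)\,\Gamma_1^{+\delta'})$ |

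**Fig. 1.** Rules with conclusion $(l,\Gamma)\vdash\psi$. The index $i$ ranges over $1,2$, and $e$ over the $a$-edges leaving $l$.

### 3.2 A Ranked Proof Rule for Recursion

In [5], a branch that repeats a least-fixpoint sequent fails. With parameters, the number of unfoldings may be unbounded, so repetition must be permitted and justified. We justify it with ranks, in the tradition of the signatures of Streett and Emerson [19].

**Definition 4 (Ranking).** A *ranking* consists of arithmetic formulas $D(r)$ and $r\succeq_i r'$ for $1\le i\le n$, which may mention parameters but not clocks. For every $\pi$, $D$ must define a finite set of tuples of natural numbers, and each $\succeq_i$ must be reflexive and transitive on that set.

Rank variables always range over $D$. The rule for the equation $X_j\overset{\mu/\nu}{=}\varphi_j$ is
$$\frac{(l,\Gamma_1)\vdash\varphi_j}{(l,\Gamma)\vdash X_j}\ (\mathit{Unfold}),\qquad \Gamma\ \Rightarrow\ \exists r'\,\bigl(\mathit{down}_j(r,r')\wedge\Gamma_1[r:=r']\bigr).$$
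Here $\mathit{down}_j(r,r')$ says that $r\succeq_i r'$ for all $i\le j$ and, if $X_j$ is a $\mu$-variable, that $r'\not\succeq_j r$.

**Definition 5 (Proof).** A *proof* is a ranking together with a finite set of sequents, each derived by a rule from premises in the set. It *proves* the goal $(l,\Delta)\vdash\psi$ if it contains a sequent $(l,\Gamma)\vdash\psi$ such that $\Delta\Rightarrow\exists r\,\Gamma$.

*Example 1.* Take one location with a loop $tick$ that has guard $y=2$ and resets $y$. Let
$$X_1\overset{\mu}{=}(x=p\wedge y=0)\vee\exists(\langle tick\rangle X_1).$$
Use the ranks $0,\dots,p+1$, ordered by $\ge$, and give $X_1$ the formula $y=0\wedge r\ge1\wedge x+2r=p+2$. Unfolding with $r'=r-1$ yields $y=0\wedge x+2r=p$. If $r=0$, the left disjunct holds. Otherwise a delay of 2 followed by $tick$ returns to the first sequent. This single proof covers the initial state for every even $p$.

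### 3.3 Nested Resets and Completeness

**Definition 6 (Control graph).** The *control graph* of an instance has the pairs $(l,\psi)$ as nodes. It has one *arc* from $(l,\psi)$ for each premise of the corresponding rule. Arcs of the time modalities are *delay arcs*. The arc of $z.\psi_1$ resets $z$, and the arc for an edge $e$ resets $\lambda_e$.

An arc *wraps* $x$ if it comes from an edge that resets $x$ and whose guard contains $x=kp$, for a parameter $p$ and some $k\in\mathbb N$. An arc *restarts* $x$ if it resets $x$ without wrapping it.

**Definition 7 (Nested instance).** A clock is *parametric* if the automaton or the MES compares it with a bound containing a parameter. An instance is *nested* if every closed walk in its control graph, read cyclically, has a segment without delay arcs that restarts every parametric clock restarted anywhere on that walk.

The two classes are the following.

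- **Class A:** instances with at most one parametric clock.
- **Class B:** nested instances with one parameter.

*Example 2.* Each of $m$ sensors is switched on once, at an arbitrary time, which restarts its clock $x_i$. It then samples whenever $x_i=p$, which wraps $x_i$. A controller has a session timer $y$ with timeout $5p$ and a retransmission timer $z$ with timeout $p+2$. A new session restarts both timers, and a retransmission restarts only $z$. This system has $m+2$ parametric clocks. Together with any parameter-free MES, it is in class B.

We can now state the main result. Its proof is in Appendix B.

**Theorem 1 (Soundness and Completeness).**

1. *For every instance, it is decidable whether a candidate is a proof of a given goal, and every provable goal is valid.*
2. *For every instance in class A or B, one can compute a proof with one sequent $(l,\Gamma_{l,\psi})\vdash\psi$ for each node of the control graph, such that for all $\nu$ and $\pi$,*
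$$(l,\nu)\text{ satisfies }\psi\text{ under }\pi\iff(\nu,\pi)\models\exists r\,\Gamma_{l,\psi}.$$
*In particular, this proof proves every valid goal.*

**Corollary 1 (Parameter synthesis).** *In classes A and B, the set of $\pi$ under which the initial state satisfies $X_1$ is effectively Presburger-definable. In class B it is therefore ultimately periodic.*

Both classes are closed under dualization, so negative answers have proofs too. The setting of [5] is the part of class A with no parameters and no alternation.

## 4 Constructing Proofs via Pebble Games

This section states the two lemmas behind completeness. They are proved in Appendix A. The first says that, over finite orders, the well-founded support orderings of [6] can be chosen definably.

**Lemma 1 (Definable enumeration).** *Let $F$ be a definable monotone operator on subsets of $[N]$. There is a definable strict linear order $\prec$ on $\mu F$ such that $t\in F(\{s:s\prec t\})$ for every $t\in\mu F$.*

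**Definition 8 (Pebble game).** A *pebble game* has a finite directed multigraph and a finite set $P$ of pebbles. Each arc $e$ has a priority in $\mathbb N$ and a set $\Lambda(e)\subseteq P$.

A position over $[N]$ is a triple $(\kappa,t,\bar u)$, consisting of a node, a *head* $t\in[N]$ and pebble positions $\bar u\in[N]^P$. A *move* is a pair $(e,t')$, where $e$ leaves $\kappa$ and $t'\in[N]$. It follows $e$, puts the head and the pebbles of $\Lambda(e)$ at $t'$, and leaves the other pebbles in place.

In each round Prover offers a set of moves and Refuter picks one of them. The legal offers are specified by an MSO formula $\chi_\kappa(t,\bar u,(S_e)_e)$, where $S_e$ is the set of heads offered with $e$. A player with no available choice loses. Prover wins an infinite play if the largest priority seen infinitely often is even.

The game is *layered* if every nonempty closed walk has an arc $e$, of largest priority on that walk, such that $\Lambda(e')\subseteq\Lambda(e)$ for all arcs $e'$ of the walk.

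**Lemma 2 (Definable strategies).** *In a layered pebble game:*

1. *Prover's winning region is definable, and some definable positional strategy $\sigma$ wins from all of it.*
2. *For any set of arcs, reachability by moves that $\sigma$ offers along these arcs is a definable relation on positions.*

Appendix B turns an instance of class A or B into a layered game. The winning positions serve as ranks, and the relations in part 2 serve as the preorders $\succeq_i$.

## 5 Complexity and Limits

The next two theorems are proved in Appendix C. TOWER is the class of problems solvable in time bounded by a tower of exponentials of elementary height; hardness refers to elementary reductions [20].

**Theorem 2 (Complexity).** *Deciding whether the initial state satisfies $X_1$ for some $\pi$, or for all $\pi$, is*

1. *EXPSPACE-complete for class A with simple bounds;*
2. *TOWER-complete for class B.*

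*The lower bounds use only two clocks, one parameter, and alternation-free formulas without relativization.*

**Theorem 3 (Limits of completeness).** *No proof system with finite proofs and decidable proof checking is sound and complete for either of the following:*

1. *instances with one parameter and three parametric clocks;*
2. *nested instances with two parameters and two parametric clocks.*

Part 1 is a direct consequence of [9].

## 6 Conclusion

We have extended proof-based model checking to all of $L^{rel}_{\nu,\mu}$ and to two classes of automata with integer parameters. Within these classes, one finite proof determines exactly the parameter values for which a property holds.

The construction has not been implemented, and Theorem 2 rules out an elementary algorithm for class B. Two questions remain for future work. Can the sequents and ranks be found on the fly in practical cases? Do lexicographic linear rankings always suffice?

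## Appendix A: Proofs of the Game Lemmas

*Proof of Lemma 1.* We use a crossing argument in the style of Hennie [21]. Put $A_0=\emptyset$. While $F(A_i)\not\subseteq A_i$, let
$$a_{i+1}=\min(F(A_i)\setminus A_i),\qquad A_{i+1}=A_i\cup\{a_{i+1}\}.$$
Every $A_i$ lies in $\mu F$, and the last one is closed under $F$. So the $a_i$ enumerate $\mu F$ in an order with the required property. We show that a fixed number of sets can encode this order.

Take a deterministic automaton with $k$ states that decides $t\in F(A)$ by reading $[N]$ from right to left. Cut $[N]$ into an initial part $L$ and a final part $R$. For $B\subseteq L$, put
$$H_i(B)=F(B\cup(A_i\cap R))\cap L.$$
The function $H_i$ is determined by the state reached after reading $R$. It also grows pointwise with $i$. Hence it changes at most $k-1$ times.

Suppose $a_i\in R$ and $a_{i+1}\in L$, and let $B=A_{i-1}\cap L=A_i\cap L$. Minimality of $a_i$ gives $H_{i-1}(B)\subseteq B$, whereas $a_{i+1}\in H_i(B)\setminus B$. Thus $H_{i-1}\ne H_i$. The enumeration therefore crosses the cut leftwards at most $k-1$ times, and fewer than $2k$ times in all.

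Consider the closed intervals with endpoints $a_i$ and $a_{i+1}$. An interval containing a given point crosses one of the two cuts next to that point. So each point lies in fewer than $4k$ intervals. Greedy coloring from left to right splits the intervals into $4k$ families, each pairwise disjoint. A family is encoded by three sets: its left endpoints, its right endpoints, and the endpoints at which its steps start. Hence $12k$ sets define the successor relation of the enumeration, and transitive closure gives the order.

MSO can say that a tuple of $12k$ sets encodes, in this way, a linear order on $\mu F$ with the required property. We have shown that such a tuple exists. Take the lexicographically least one. ∎

*Proof of Lemma 2.* We prove part 1 by induction on the number of arcs, adapting the fixpoint proof of positional determinacy [22]. With no arcs, Prover wins exactly where $\chi_\kappa$ holds.

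For an arc $e$ and a definable set $T$ of positions, consider the *stopped game*: when $e$ is taken, play ends, and Prover wins if the new position is in $T$. Equivalently, delete $e$ and replace the formula $\chi$ at its source by
$$\exists S_e\,(\chi\wedge\text{every move }(e,t')\text{ with }t'\in S_e\text{ leads into }T).$$
This game is layered and has fewer arcs. Induction gives its winning region $W(T)$ and a winning strategy. Adding the lexicographically least witness $S_e$ to the offers gives a definable positional strategy $\sigma_T$ for the stopped game.

The set $W(T)$ is monotone in $T$. Since the winning condition ignores finite prefixes, a winning strategy never leaves the winning region.

**Case 1:** Some arc $e$ lies on no closed walk.

The subgame reachable from the target of $e$ does not contain $e$. By induction, its winning region $T$ is definable. A play that takes $e$ stays in this subgame, where the stopped game agrees with the original one. Hence $W(T)$ is the winning region, and $\sigma_T$ wins from it.

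**Case 2:** Every arc lies on a closed walk.

The graph is a disjoint union of strongly connected graphs. These can be treated separately, so assume there is only one. Apply layering to a closed walk through all arcs, and let $e$ be the resulting arc.

Pebbles outside $\Lambda(e)$ never move, so we treat their positions as extra free variables. The position after a move $(e,t)$ then depends only on $t$; call it $v(t)$. For $A\subseteq[N]$, write $W_A$ and $\sigma_A$ for $W(T)$ and $\sigma_T$ with $T=v(A)$. These are definable with $A$ as a free variable. So the monotone operator
$$F(A)=\{t:v(t)\in W_A\}$$
is definable.

*Suppose the priority of $e$ is even.* Let $A=\nu F$. A play from $W_A$ that follows $\sigma_A$ stays in $W_A$, because $A=F(A)$. If it takes $e$ infinitely often, Prover wins because $e$ has the largest priority. Otherwise its tail is a play of the stopped game, which she wins.

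Conversely, let $U$ be the true winning region and $A'=\{t:v(t)\in U\}$. Then $U\subseteq W_{A'}$, so $A'\subseteq F(A')$. Hence $A'\subseteq A$ and $U\subseteq W_A$.

*Suppose the priority of $e$ is odd.* Let $A=\mu F$. List its elements as $a_1,a_2,\dots$ in the order given by Lemma 1, and put $A_i=\{a_1,\dots,a_i\}$. The *index* of a position in $W_A$ is the least $i$ such that the position lies in $W_{A_i}$. At index $i$, Prover follows $\sigma_{A_i}$. This strategy is definable, since the $A_i$ are the initial segments of a definable order.

An arc other than $e$ does not increase the index. The arc $e$ leads to some $v(a_j)$ with $j\le i$. Since $a_j\in F(A_{j-1})$, the index then decreases. So $e$ is taken finitely often and the index stabilizes. The tail of the play follows a single winning strategy $\sigma_{A_i}$, and Prover wins.

Conversely, suppose Prover had a winning strategy from a position outside $W_A$. It cannot win the stopped game, so some play following it takes $e$ to a position $v(t)$ with $t\notin A=F(A)$. This position is again outside $W_A$, and the rest of her strategy wins from it. Repeating the argument gives a play that takes $e$ infinitely often. She loses that play, a contradiction.

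For part 2, regard the head and pebbles of the target position as extra free variables. Keep only the chosen arcs, and give them priority 1. Let Prover offer any single move offered by $\sigma$, or the empty set if she is at the target. This game is layered, and she wins exactly when the target is reachable. Apply part 1. ∎

## Appendix B: Proof of Theorem 1

### B.1 The Evaluation Game

Fix $\pi$. A position of the *evaluation game* is a pair $(\kappa,\nu)$, where $\kappa=(l,\psi)$ is a control node. A *step* is a pair $(e,\nu')$, where $e$ is an arc leaving $\kappa$. For a delay arc, $\nu'$ is any $\nu+\delta$ with $\delta\ge0$. For other arcs, $\nu'$ results from the resets of $e$, and the underlying edge, if any, must be enabled.

A set $S$ of steps is a *support* if the semantic clause for $\psi$ comes out true when the operand reached by $e$ is declared true at $\nu'$ exactly for $(e,\nu')\in S$. For a literal, the empty set is a support exactly when the literal holds. For a variable, the only support consists of its one step. Every set of steps containing a support is a support.

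Prover offers a support, and Refuter picks a step in it. The arc that unfolds $X_i$ has priority $2(n-i)+1$ if $X_i$ is a $\mu$-variable, and $2(n-i)+2$ otherwise. All other arcs have priority 0. Winning is as in Definition 8. Every infinite play unfolds variables infinitely often, and Prover wins it exactly when the least index unfolded infinitely often belongs to a $\nu$-variable.

We use the standard game characterization of monotone fixpoint equations [22, 23]: *$(l,\nu)$ satisfies $\psi$ if and only if Prover wins from $((l,\psi),\nu)$.*

Inspection of Figure 1 gives the following observation.

> $(*)$ The formula in the last column holds at $(\nu,r)$ exactly when the steps $(e,\nu')$ for which $(\nu',r)$ satisfies the formula of the premise for $e$ form a support.

**Soundness:** All side conditions are arithmetic sentences. So are the conditions on a ranking, since finiteness of $D$ means boundedness. Hence proof checking is decidable.

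Given a proof of a goal, Prover maintains a sequent $(l,\Gamma)\vdash\psi$ of the proof and a rank $r$ with $(\nu,\pi,r)\models\Gamma$. At a rule of Figure 1, she offers the support given by $(*)$ and keeps $r$. At *Unfold*, she changes to a rank $r'$ supplied by the side condition. She is never stuck.

In an infinite play, let $i$ be the least index unfolded infinitely often. Eventually every change of rank satisfies $r\succeq_i r'$. If $X_i$ were a $\mu$-variable, infinitely many of these changes would be strict, which is impossible in a finite preorder. So Prover wins. This proves part 1.

### B.2 Encoding Clocks as Pebbles

Choose a *reference clock* $g$, a pebble set $P$ and a length $N$ as follows.

- **Class A.** Let $g$ be the parametric clock, or any clock if there is none. Let $P=\emptyset$, and let $N$ be one more than the largest value of a bound. The values of the bounds are extra free variables of our MSO formulas.
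- **Class B.** Let $g$ be a new clock that is never reset. Let $P$ be the set of parametric clocks, and let $N=\max(p,1)$. We use separate MSO formulas for $p=0$ and $p>0$, a distinction that arithmetic can make.

Fix $K\ge1$ larger than $c+k_1+\dots+k_m$ for every bound in the instance. Every bound then has value below $KN$.

The *shape* of a valuation $\nu$ of all clocks, including $g$, records:

- which clocks have integer values, and the order of all fractional parts;
- $\min(\lfloor\nu(x)\rfloor,K)$ for every clock $x$;
- the *lap* $\min(\lfloor\nu(x)/N\rfloor,K)$ for every $x\in P\cup\{g\}$.

Shapes range over a finite set independent of $\pi$. The *code* of $\nu$ is its shape together with
$$t=\lfloor\nu(g)\rfloor\bmod N,\qquad u_x=\lfloor\nu(g)-\nu(x)\rfloor\bmod N\quad(x\in P).$$
A code is a *point code* if some clock has an integer value.

**Lemma 3 (Codes).**

1. *The truth of each clock constraint of the instance is a definable property of the code.*
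2. *The code after a reset is a definable function of the code before it. Pebbles of reset clocks go to the head, and the other pebbles stay. Wrapping a clock does not move its pebble.*
3. *As time passes, the codes run through $c_0,c_1,\dots$, where $c_{j+1}$ is a definable function of $c_j$ that moves no pebble. A point code lasts one instant. Any other code $c_j$ with $j\ge1$ lasts an open interval.*

*Proof.* Let $d_x=\lfloor\nu(x)\rfloor\bmod N$. Then $d_g=t$, and for $x\in P$,
$$d_x\equiv t-u_x-b_x\pmod N,$$
where $b_x=1$ if $g$ has a smaller fractional part than $x$, and $b_x=0$ otherwise. Using the cyclic successor on $[N]$, we can therefore define $d_x=N-1$, and also $d_x=c$ for each fixed $c$.

(1) The shape says whether $\nu(x)$ is an integer, so it suffices to compare $\lfloor\nu(x)\rfloor$ with the bound. The shape does this for constant bounds, and for all bounds in class B when $p=0$.

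In class A, $g$ exceeds every bound if its lap is positive. Otherwise we compare $t$ with the value of the bound.

In class B with $p>0$, let the bound be $kN+c$, and let $j$ be the lap of $x$. If $j=K$, the clock exceeds the bound. If $j<k$, it is below the bound. Otherwise we must compare $d_x$ with $c-(j-k)N$. The result depends only on $\min(d_x,c+1)$ and $\min(N,c+1)$, so it is definable.

(2) The old shape determines the new one. The head changes only if $g$ is reset; it then becomes 0, and there are no pebbles. A clock in $P$ whose value is a multiple of $N$ has $u_x=t$. This applies after every reset, and also just before a wrap. (Invariance of clock differences modulo $p$ under wraps is also used in [11].)

(3) The instants at which some clock is an integer form a discrete unbounded set, and the code is constant between them. After a point code, the zero fractional parts become the least positive ones, and nothing else changes.

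After any other code, the clocks with largest fractional part reach an integer. Their recorded integer parts increase, up to $K$. The lap of such a clock $x$ increases, up to $K$, exactly when $d_x=N-1$. The head advances cyclically if $g$ is among these clocks. The differences $\nu(g)-\nu(x)$ never change. ∎

Consider a set of steps in which membership of $(e,\nu')$ depends only on $e$ and the code of $\nu'$. *Whether this set is a support depends only on the current code, and does so definably.* For the untimed operators, this follows from parts 1 and 2 of Lemma 3.

For $\exists_{\psi_1}(\psi_2)$, let $S_1$ and $S_2$ be the sets of codes for the two arcs. By part 3, the condition is that some $j\ge0$ satisfies
$$\begin{gathered}c_0,\dots,c_j\models I(l),\qquad c_0,\dots,c_{j-1}\in S_1,\qquad c_j\in S_2,\\ c_j\in S_1\ \text{ if }j\ge1\text{ and }c_j\text{ is not a point code.}\end{gathered}\tag{1}$$
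The pebbles are fixed during a delay. So (1) is a reachability condition on finitely many copies of $[N]$, and is definable. The operator $\forall$ is dual.

### B.3 The Pebble Game of an Instance

A node consists of a control node, a shape, a set $Z\subseteq P$, and numbers $m_0,\dots,m_{|P|}\in\{0,\dots,2n\}$. The set $Z$ records the clocks restarted since the last delay arc. The numbers summarize priorities, a device familiar from pushdown games [24].

From a node there is one arc for each outgoing control arc $e$ and each target shape. Its new set $Z'$ is empty if $e$ is a delay arc. Otherwise $Z'$ is $Z$ together with the clocks of $P$ restarted by $e$. The arc has pebble set $\Lambda=Z'$ and *level* $j=|Z'|$. If $e$ has priority $c$, the arc has priority
$$(2n+2)j+\max(m_j,c).$$
It sets $m_j$ to 0 and every other $m_i$ to $\max(m_i,c)$.

*The new priorities preserve winners.* In an infinite play, let $j$ be the largest level seen infinitely often. Each arc of level $j$ reports the largest old priority since the previous such arc. So the largest new priority seen infinitely often is $(2n+2)j$ plus the largest old priority seen infinitely often.

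*The graph is layered.* Take a closed walk, and let $Y$ be the union of its sets $Z'$. We claim that some arc has $Z'=Y$. This is clear if $Y$ is empty. If there is no delay arc, then $Z$ can only grow along the walk, so it is constant. Otherwise every clock of $Y$ is restarted on the walk. Nestedness gives a delay-free segment restarting all of them, and its last arc has $Z'=Y$. This proves the claim. An arc of largest priority has largest level, so its pebble set is $Y$.

A position *matches* $(\kappa,\nu)$ if it has control node $\kappa$, carries the code of $\nu$, and $\nu$ is zero on $Z$. A step $(e,\nu')$ from $(\kappa,\nu)$ has an *image*: the move given by $e$ and by the shape and head of $\nu'$. By Lemma 3, this move leads to a position matching the result of the step. Here we use that the pebbles in $Z$ are already at the head.

Prover may offer a set of moves if all its members are images of steps, and the steps whose images lie in the set form a support. By Section B.2, this condition is definable and independent of the matching valuation. Its value at positions that match nothing is irrelevant. We have thus defined a layered pebble game.

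**Lemma 4.** *If $(l,\nu)$ satisfies $\psi$, then Prover wins from every position matching $((l,\psi),\nu)$.*

*Proof.* She follows a winning strategy of the evaluation game and offers the image of each support. This is legal, because the preimage of that image contains the support. When Refuter picks a move, she continues the evaluation game with a step of her support that has this move as its image. The two plays have the same winner. ∎

### B.4 Extracting the Proof

**Completeness:** Apply Lemma 2. Let $D$ be the winning region, with nodes numbered so that positions are tuples of natural numbers. Let $\sigma$ be the definable winning strategy.

For $1\le i\le n+1$, put $r\succeq_i r'$ if $r'$ is reachable from $r$ by moves offered by $\sigma$ without unfolding any $X_j$ with $j<i$. In particular, $\succeq_{n+1}$ permits no unfolding. These relations are preorders on $D$, and $D$ is finite for each $\pi$. By Lemma 2 and Section 2.3, they are all expressible in arithmetic. So $D$ and $\succeq_1,\dots,\succeq_n$ form a ranking.

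Arithmetic cannot reduce an unbounded clock value modulo $N$, so we need one more notion. A valuation $\hat\nu$ that includes $g$ *stands for* $\nu$ if, for each clock of the instance, the two values are equal or both at least $KN$. This relation preserves the clock constraints of the instance, and is preserved by common delays and resets. A position *describes* $(\kappa,\nu)$ if it matches $(\kappa,\hat\nu)$ for some such $\hat\nu$.

Subtracting $N$ from a value of $\hat\nu$ that is at least $(K+1)N$ changes neither its code nor what it stands for. We may therefore require all values of $\hat\nu$ to be below $(K+1)N$. Laps and remainders are then given by finite case distinctions. Hence "describes" is expressible in arithmetic. Define
$$\Gamma_\kappa(\nu,r)\ :=\ \exists v\,\bigl(r\succeq_{n+1}v\ \wedge\ v\text{ describes }(\kappa,\nu)\bigr).$$

We check the side conditions. Suppose $\Gamma_\kappa(\nu,r)$ holds, with witnesses $v$ and $\hat\nu$. Then $v\in D$, so $\sigma$ makes a legal offer at $v$. The steps from $\hat\nu$ with images in this offer form a support. The same delays and resets, applied to $\nu$, give a support there. If one of these steps leads to $(\kappa',\nu')$, the corresponding move leads to a position $v'$ describing $(\kappa',\nu')$.

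**Case 1:** The rule for $\kappa$ is in Figure 1.

No variable is unfolded, so $r\succeq_{n+1}v'$. Thus $\Gamma_{\kappa'}(\nu',r)$ holds for every step of the support. The side condition follows from $(*)$.

**Case 2:** The rule unfolds $X_j$.

Take $r'=v'$. Then $\Gamma_{\kappa'}(\nu',r')$ holds by reflexivity. The path from $r$ to $r'$ unfolds only $X_j$, so $r\succeq_i r'$ for all $i\le j$.

Suppose $X_j$ is a $\mu$-variable and $r'\succeq_j r$. Then there is a cycle through $r$ that follows $\sigma$ and whose least unfolded index is $j$. Repeating this cycle gives a play that Prover loses, contradicting $r\in D$. Hence $\mathit{down}_j(r,r')$ holds.

The sequents therefore form a proof. By soundness, $\exists r\,\Gamma_{l,\psi}$ implies that $\psi$ holds.

Conversely, suppose $(l,\nu)$ satisfies $\psi$. In class B, extend $\nu$ by $g=0$. Take the matching position $r$ with $Z=\emptyset$ and all $m_i=0$. Lemma 4 gives $r\in D$, and $\Gamma_{l,\psi}(\nu,r)$ holds with $v=r$. This proves part 2. ∎

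In particular, the initial state satisfies $X_1$ exactly when this matching position belongs to $D$. That condition is Presburger-definable in $\pi$, which proves Corollary 1.

## Appendix C: Proofs of Theorems 2 and 3

EXPSPACE and TOWER are closed under complement. By dualization, it suffices to treat the question "for some $\pi$".

### C.1 Upper Bounds

**Class B.** The game of Section B.3, including its formulas, has elementary size. The formula for the winning region in Lemma 2 uses neither the strategies nor Lemma 1. Each induction step needs at most two recursive calls and a polynomial increase in size, so this formula also has elementary size. Translating it into a finite automaton costs at most one exponential per quantifier. Testing emptiness, and evaluating the case $p=0$, gives a TOWER algorithm.

**Class A with simple bounds.** Following [25], we encode $\pi$ as an infinite word. Position 0 is marked, and position $i$ lists the parameters with value $i$. We build a two-way alternating parity automaton that checks this format and evaluates the MES. Its head is at $\lfloor\nu(g)\rfloor$, and its state holds the control node and the shape without the lap.

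- Boolean and action operators become alternating choices.
- A comparison of $g$ with a parameter, or its negation, is checked by a copy that looks for the parameter at, before or after the head.
- A reset of $g$ walks back to position 0.
- For $\exists_{\psi_1}(\psi_2)$, auxiliary states follow the codes of Lemma 3, guess where to stop, and launch copies to check (1). The head moves right when $g$ reaches an integer. The operator $\forall$ uses the dual states.

Unfoldings receive their priorities from Section B.1, increased by 2. Searching states and the auxiliary states for $\exists$ receive priority 1. All other states receive priority 0.

Thus searches and existential delays must end, universal delays may continue forever, and a path with infinitely many unfoldings is judged as in the evaluation game. So the automaton accepts exactly the encodings of those $\pi$ under which the initial state satisfies $X_1$. It has exponential size. Emptiness of two-way alternating parity word automata is in PSPACE [26], which gives the EXPSPACE bound.

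### C.2 Lower Bounds

We read a computation backwards, as is done for unary alternating automata [27], and iterate the construction in the manner of Stockmeyer's yardsticks [28]. The automaton has one location, invariant true, and no edges. The MES uses two freeze clocks $x,y$ and a parameter $q$.

Take a deterministic Turing machine with a one-way infinite tape, started on blanks, that never moves left of its first cell. For $T\ge2$, let $w_T$ be the concatenation of its configurations on $T$ cells, each preceded by $\#$. A head that halts becomes the symbol $h$ in the next row. A head about to leave the $T$ cells becomes $o$. Both symbols then turn blank. Each therefore occurs at most once, at a position greater than $T$.

We have $w_T(0)=\#$ and $w_T(1)=s$, the initial head symbol. Put $w_T(i)=\sqcup$ for $i<0$. A local rule $f$, independent of $T$ and satisfying $f(\sqcup,\sqcup,\sqcup)=\sqcup$, gives
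$$w_T(i)=f\bigl(w_T(i-T-2),\,w_T(i-T-1),\,w_T(i-T)\bigr)\qquad(i\ge2).$$

Consider formula contexts $R[\cdot]$ that begin by resetting $y$. Such a context is a *ruler of length $T$* if, for every $\phi$ independent of $y$, $R[\phi]$ holds at $x=\xi$ exactly when $\phi$ holds at $x=\xi+T$. For example,
$$R_\beta[\phi]=y.\exists(y=\beta\wedge\phi)$$
is a ruler of length $\beta$. Given a context $R$, introduce for every symbol $a$ the equation
$$X_a\overset{\mu}{=}B_a\vee\Bigl(R_1[x<q]\wedge\bigvee_{f(b,c,d)=a}R\bigl[X_d\wedge R_1[X_c\wedge R_1[X_b]]\bigr]\Bigr).\tag{2}$$
Here $B_\sqcup$ is $x>q$, $B_\#$ is $x=q$, $B_s$ is $R_1[x=q]$, and every other $B_a$ is false. The variables $X_a$ are independent of $y$. Call $q-x$ the *offset* of a state.

**Lemma 5.** *Let $a\in\{h,o\}$. If $R$ is a ruler of length $T\ge2$, then $X_a$ holds exactly at the integer offsets $i$ with $w_T(i)=a$. If $R[\phi]$ is always false, then so is $X_a$.*

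*Proof.* At offsets $i\le1$, only $B_a$ applies. At offsets $i>1$, equation (2) refers to the offsets $i-T$, $i-T-1$ and $i-T-2$. Induction on $\lceil i\rceil$ shows that exactly $X_{w_T(i)}$ holds at an integer offset, and at most $X_\sqcup$ holds at any other offset. The last claim holds because $B_h$ and $B_o$ are false. ∎

The initial state has offset $q$. With a ruler of length $T$, it therefore satisfies $X_h$ for some $q$ exactly when the machine halts within $T$ cells. For the hardness results, we use a machine that writes a given input, runs a decider, and halts only if the decider accepts.

**EXPSPACE-hardness.** Take $R=R_T$, where $T$ is an exponential space bound written in binary. Only $x$ is parametric, and all bounds are simple.

**TOWER-hardness.** Fix a machine that counts in binary forever and needs at least $2^T$ steps to leave $T$ cells. Put $T_0=2$, and let $T_{k+1}\ge2^{T_k}$ be the position of $o$ in its word $w_{T_k}$.

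Let $R^0=R_2$. Given $R^k$, let $X^k_a$ be the variables of (2) for the counter and the context $R^k$. Define
$$R^{k+1}[\phi]=y.\exists\bigl(\phi\wedge x.\exists(y=q\wedge X^k_o)\bigr).$$
We claim that, for $k\ge1$, $R^k$ is a ruler of length $T_k$ if $q\ge T_k$, and is always false otherwise.

Let $\delta$ be the outer delay in $R^{k+1}$. The inner delay must be $q-\delta$. So the second conjunct says that $\delta\le q$ and that $X^k_o$ holds at offset $\delta$. If $R^k$ is a ruler of length $T_k$, Lemma 5 makes this equivalent to $\delta=T_{k+1}\le q$. If $R^k$ is always false, then $q<T_k<T_{k+1}$, and the conjunct is false. The claim follows by induction.

Now use $R^k$ in (2) for the given machine. An occurrence of $h$ lies beyond position $T_k$, so the ruler works when $q$ is that position. Hence $X_h$ holds initially for some $q$ exactly when the machine halts within $T_k$ cells. Each level adds equations of constant size, and $T_k$ is at least a tower of height $k$. This gives an elementary reduction from every problem in TOWER.

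A reset of $x$ leads only to equations of lower levels, so it lies on no closed walk. Closed walks therefore restart at most the clock $y$, and the instance is nested. This completes the proof of Theorem 2. ∎

*Proof of Theorem 3.* Consider goals asserting that the initial state satisfies $X_1$ for all $\pi$. Each fixed $\pi$ can be checked by Theorem 1, so the invalid goals of this form are recursively enumerable. A sound and complete system with decidable proof checking would enumerate the valid ones. It therefore suffices to show that validity is undecidable.

For part 1, it is undecidable whether a target location is reachable for some parameter value, with three parametric clocks and one integer parameter [9]. Unreachability is expressed by one greatest-fixpoint equation.

For part 2, take $R=R_p$ in (2). The initial state satisfies $R_p[x\ge2]\wedge X_h$ for some $p$ and $q$ exactly when the machine halts. The clock $x$ is never reset, so the instance is nested. Its dual gives the required undecidable family of goals. ∎
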